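# The Exact Budget for Differentially Private Top-k Selection via Young Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical Lipschitz mechanism of Shekelyan and Loukides finds the top-$k$ of $d$ items with a far smaller privacy budget than one-by-one selection. We determine, for every score vector, how much further this budget can be reduced under pure differential privacy (DP) as the failure probability tends to zero. First, we prove a lower bound that counts the subdiagrams of a Young diagram formed by the score gaps. Second, one polynomial-time mechanism attains this bound on all score vectors with leading constant $1$, and the order of its second-order term is optimal. Third, the canonical mechanism never needs more than $2+o(1)$ times the optimal budget. On some inputs it loses this factor for every choice of its parameter and noise distribution.

## 1. Introduction

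Let $1\le k<d$, and let $x\in\mathbb R^d$ hold the scores of $d$ items, scaled so that one user changes each score by at most $1$. The goal is to report the set $\mathrm{OPT}(x)$ of the $k$ best items. Shekelyan & Loukides (2022) compare mechanisms by the budget they need to find this set reliably. Their canonical Lipschitz mechanism (CANONICAL) saves a factor of up to $81$ over classical methods on the Netflix data. We ask what any other mechanism could still save on a given $x$. As in their work, mechanisms see only the scores.

**Definition 1.1 (privacy and odds).** A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(x)=y]\le e^{\varepsilon}\Pr[M(x')=y]$ for all outputs $y$ whenever $\|x-x'\|_\infty\le1$. Its *success probability* $p$ on $x$ is the minimum of $\Pr[M(x')=\mathrm{OPT}(x')]$ over all relabelings $x'$ of $x$. Its *odds* are $p/(1-p)$.

The minimum has no effect on mechanisms that treat items symmetrically. It rules out hard-coding the answer, but allows a mechanism to be tuned to the exact multiset of scores.

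**Definition 1.2 (gap diagram).** For a $k$-subset $y$, list the scores inside $y$ as $a_1\le\dots\le a_k$ and those outside as $b_1\ge\dots\ge b_{d-k}$. For $g\in\mathbb R$, the set
$$D_y(x,g)=\{(i,j): a_i-b_j\le g\}$$
is a Young diagram. Let $N(\lambda)$ count the Young diagrams contained in $\lambda$, including $\emptyset$ and $\lambda$. Write $N(x,g)=N(D_{\mathrm{OPT}(x)}(x,g))$.

We show that the optimal budget for failure probability $\beta$ is $(1\pm o(1))\,\varepsilon^*(x,\beta)$, where
$$\boxed{\ \varepsilon^*(x,\beta)=\max_g\ \frac2g\,\log\frac{N(x,g)}{\beta}.\ }$$
The $o(1)$ vanishes as $\beta\to0$, uniformly in $d$, $k$ and $x$, for budgets up to $1$. There are three contributions.

**I. Lower Bound on Every Score Vector.** For a penalty function $\varphi$, put
$$W_\varphi(x)=\min_g\frac{e^{\varepsilon g/2}}{\varphi(N(x,g))},$$
and write $W(x)$ when $\varphi(N)=N$. Every $\varepsilon$-DP mechanism has odds at most $4e^{2\varepsilon}W(x)$ (Theorem 2.3). The usual packing argument ties a window of scores, which counts only one rectangle of the diagram and can underestimate the budget by a factor of $2$.

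**II. Young Mechanism.** We add a counting term to the canonical loss and select without normalizing. The resulting mechanism, YOUNG, matches the lower bound. The table shows which penalties allow odds $\Omega(W_\varphi(x))$.

| Mechanism | Penalty $\varphi(N)$ | Result |
|---|---|---|
| Tuned to the multiset of scores | $N\log^2N$ | attained (Theorem 5.5) |
| YOUNG, for all $x$ at once | $Ne^{O(\sqrt{\log N})}$ | attained (Theorem 3.5) |
| Any mechanism, for all $x$ at once | $Ne^{\frac13\sqrt{\log N}}$ | impossible (Theorem 5.6) |

**III. Canonical vs Optimal.** CANONICAL needs at most $(2+o(1))\varepsilon^*$ on every input. There are inputs on which every variant of it needs $(2-o(1))\varepsilon^*$, and inputs on which it is asymptotically optimal (Section 5.2).

*Notation.* Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $x_{[1]}\ge\dots\ge x_{[d]}$ are the sorted scores. A diagram $\lambda$ has row lengths $\lambda_i$ and column lengths $\lambda'_j$. Extrema over $g$ range over values with a nonempty diagram, and are attained at a gap $a_i-b_j$. Utility statements assume $x_{[k]}>x_{[k+1]}$. Privacy holds for all inputs.

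## 2. Lower Bound via Gap Diagrams

### 2.1 Subsets as Diagrams

For a $k$-subset of a list of $d$ positions, let $\lambda_i$ be the number of non-members before the $i$-th last member. This is the standard bijection between $k$-subsets and diagrams in the $k\times(d-k)$ box. The $i$-th last member and the $j$-th non-member have positions
$$k+1-i+\lambda_i\qquad\text{and}\qquad k+j-\lambda'_j. \tag{1}$$

Sort the items by decreasing score, breaking ties arbitrarily. Let $\lambda(y)$ be the diagram of $y$ in this order, and let $y^*$ consist of the first $k$ items, so that $\lambda(y^*)=\emptyset$. For $y\ne y^*$ put $\mathrm{gap}(y)=b_1-a_1\ge0$, which is twice the canonical loss.

**Lemma 2.1.** The following hold.

1. $D_y(x,g)\subseteq D_y(x',g+2\|x-x'\|)$.
2. $\lambda(y)\subseteq D_y(x,0)$.
3. If the subsets $y\ne y^*$ are listed by nondecreasing gap, the $n$-th one satisfies $N(D_{y^*}(x,\mathrm{gap}(y)))\ge n+1$.

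*Proof.* Order statistics move by at most $\|x-x'\|$, which gives the first claim. If $(i,j)\in\lambda(y)$, then $b_j$ precedes $a_i$ in the sorted list, which gives the second.

For the third, let $(i,j)\in\lambda(y)$. By (1), the first non-member has position at most $k+1-i$, and the last member has position at least $k+j$. Hence $x_{[k+1-i]}-x_{[k+j]}\le\mathrm{gap}(y)$, and so $\lambda(y)\subseteq D_{y^*}(x,\mathrm{gap}(y))$. The diagram in the claim therefore contains $\emptyset$ and the diagrams of the first $n$ subsets. ∎

### 2.2 Packing Around a Common Center

**Lemma 2.2 (common center).** There are $N(x,g)$ relabelings of $x$ with distinct top-$k$ sets that all lie within distance $g/2$ of one vector $v$.

*Proof.* Let $a_i,b_j$ refer to $\mathrm{OPT}(x)$, so that $a_1>b_1$, and let $D=D_{\mathrm{OPT}(x)}(x,g)$. For each $\lambda\subseteq D$, define $x^\lambda$ by placing the $a_i$ and $b_j$ at the positions (1). The top-$k$ set of $x^\lambda$ is the set of positions with diagram $\lambda$, so these sets are distinct.

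Fix $\lambda,\mu\subseteq D$ and a position $m$. We claim that $|x^\lambda_m-x^\mu_m|\le g$. Up to exchanging $\lambda$ and $\mu$, there are three nontrivial cases.

- **$x^\lambda_m=a_i$ and $x^\mu_m=b_j$.** By (1), $(\lambda_i-j)+(\mu'_j-i)=-1$, so one of these two integers is nonnegative. Thus $(i,j)\in\lambda\cup\mu\subseteq D$, and $0<a_i-b_j\le g$.
- **$x^\lambda_m=a_i$ and $x^\mu_m=a_{i'}$ with $i>i'$.** By (1), $\lambda_i\ge1$. Thus $(i,1)\in D$, and $0\le a_i-a_{i'}\le a_i-b_1\le g$.
- **$x^\lambda_m=b_j$ and $x^\mu_m=b_{j'}$ with $j>j'$.** By (1), $\lambda'_j\ge1$. Thus $(1,j)\in D$, and $0\le b_{j'}-b_j\le a_1-b_j\le g$.

Let $v_m$ be the midpoint of the smallest and largest values at position $m$. ∎

**Theorem 2.3 (lower bound).** On every $x$, every $\varepsilon$-DP mechanism has odds at most $4e^{2\varepsilon}W(x)$.

*Proof.* Fix $g$, and let $N=N(x,g)\ge2$ and $R=\lceil g/2\rceil$. For one of the relabelings $x'$ in Lemma 2.2, the set $\mathrm{OPT}(x')$ has probability at most $1/N$ at $v$. Walk from $v$ to $x'$ in $R$ steps of length at most $1$, and let $p_0,\dots,p_R$ be the probabilities of this set. Then $p_s\le e^{\varepsilon s}/N$.

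If $p_R\le\frac12$, the odds are at most $2e^{\varepsilon R}/N$. Otherwise let $s$ be the last index with $p_s\le\frac12$. From $p_{s+1}>\frac12$ we get $e^{-\varepsilon s}<2e^\varepsilon/N$. Privacy of the complementary event gives $1-p_R\ge\frac12e^{-\varepsilon(R-s)}$. The odds are therefore at most
$$2e^{\varepsilon(R-s)}\le 4e^{\varepsilon(R+1)}/N\le4e^{2\varepsilon}e^{\varepsilon g/2}/N.\qquad∎$$

The bound also covers counts to which each user adds a vector in $\{0,1\}^d$. Shekelyan and Loukides assign these sensitivity $\frac12$, so $x$ is twice the count vector. Take $v$ to be the coordinatewise minimum of the $x^\lambda$. Each $x^\lambda$ is then reached by adding at most $g/2$ users.

## 3. Young Mechanism for Top-k

### 3.1 Subset Weights

The lower bound suggests a weight for every subset:
$$w^\varphi_y(x)=\min_g\frac{e^{\varepsilon g/2}}{\varphi(N(D_y(x,g)))}. \tag{2}$$
Here $g$ may be negative. The top-$k$ set has weight $W_\varphi(x)$. With $\varphi\equiv1$, every other subset would have weight $\exp(-\varepsilon\cdot\text{canonical loss})$. The penalty makes the weights small enough to be used directly as probabilities.

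**Definition 3.1 (admissible weights).** Given positive functions $w_y$, write $w=w_{y^*}(x)$ and $B=\sum_{y\ne y^*}w_y(x)$. The functions are *admissible* if, for all $x,x',y$ and every way of breaking ties,
$$\text{(A1) }\ w_y(x')\le e^{\varepsilon\|x-x'\|}w_y(x),\qquad\text{(A2) }\ B\le\tfrac14,\qquad\text{(A3) }\ wB\le\tfrac14 .$$

Condition (A2) rests on the following inequality, proved in Appendix A.2.

**Theorem 3.2 (Kraft inequality for Young diagrams).** There is an absolute constant $C>0$ such that $\Phi(N)=Ne^{C\lceil\sqrt{\log N}\rceil}$ satisfies
$$\sum_{\lambda\ne\emptyset}\frac1{\Phi(N(\lambda))}\le\frac14,$$
where the sum runs over nonempty Young diagrams of all sizes.

**Lemma 3.3.** If $\varphi\ge1$ is nondecreasing and $\sum_{n\ge2}1/\varphi(n)\le\frac14$, the weights $w^\varphi$ satisfy (A1) and (A3). The weights $w^\Phi$ are admissible.

*Proof.* Lemma 2.1(1) gives (A1). Let $y$ be the $n$-th subset in Lemma 2.1(3). In (2), take $g=-\mathrm{gap}(y)$ for $y$ and $g=\mathrm{gap}(y)$ for $y^*$. The exponentials cancel, so $w^\varphi_y\,w^\varphi_{y^*}\le1/\varphi(n+1)$. Summing gives (A3).

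The penalty $\Phi$ meets the hypothesis, by Theorem 3.2 restricted to one-row diagrams. For $y\ne y^*$, taking $g=0$ and using Lemma 2.1(2) gives $w^\Phi_y\le1/\Phi(N(\lambda(y)))$. The diagrams $\lambda(y)$ are distinct and nonempty, so Theorem 3.2 gives (A2). ∎

### 3.2 Selection Without Normalization

**Definition 3.4 (Young mechanism).** Given admissible weights, let $u=\max\{0,\,1-\frac5{4(1+w)}\}$. The associated mechanism reports

- each $y\ne y^*$ with probability $w_y(x)$,
- $y^*$ with probability $\min\{w,\frac14\}+(\frac34-B)u$,
- the symbol $\bot$ otherwise.

YOUNG is the mechanism associated with $w^\Phi$.

By (A2), a subset of weight above $\frac14$ is the unique top-$k$ set. If there is no such subset, then $u=0$ and every $y$ has probability $w_y(x)$. The distribution thus does not depend on tie-breaking. If a subset is always required, $\bot$ can be replaced by a uniformly random one.

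**Theorem 3.5 (utility).** The mechanism of Definition 3.4 reports $y^*$ with a probability $p$ satisfying $p/(1-p)\ge w/6$. In particular, YOUNG has odds at least $W_\Phi(x)/6$ on every $x$.

*Proof.* If $w\le\frac14$, then $p=w$. Otherwise $p\ge\frac14$, and (A3) gives
$$1-p=B+\frac{5(\frac34-B)}{4(1+w)}\le\frac1{4w}+\frac{15}{16w}\le\frac3{2w}.\qquad∎$$

YOUNG can be sampled in polynomial time (Appendix A.1).

## 4. Differential Privacy Guarantees

**Theorem 4.1.** The mechanism of Definition 3.4 is $\varepsilon$-DP for all admissible weights.

*Proof.* Let $\|x-x'\|\le1$, and move from $x$ to $x'$ along the segment in unit time. By (A1), the weights are Lipschitz in time, with $|\dot w_y|\le\varepsilon w_y$ almost everywhere. The same inequality holds for sums of weights.

The formulas in the two cases below agree at $w=\frac14$. Each output probability $p$ is therefore positive and continuous, and at each time it equals one of finitely many Lipschitz functions. Hence $p$ is Lipschitz, and it suffices to show $|\dot p|\le\varepsilon p$ almost everywhere.

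**Case 1: all weights are at most $\frac14$.** Each $y$ has probability $w_y$, which satisfies the bound. The total weight $S$ is at most $\frac12$ by (A2), and $p_\bot=1-S$. Thus $|\dot p_\bot|\le\varepsilon S\le\varepsilon p_\bot$.

**Case 2: $w>\frac14$.** Here $y^*$ is unique and locally constant. Each $y\ne y^*$ again has probability $w_y$. Next, $p_\bot=\frac{5(3/4-B)}{4(1+w)}$, so
$$\frac{|\dot p_\bot|}{p_\bot}\le\frac{\varepsilon B}{\frac34-B}+\frac{\varepsilon w}{1+w}\le\varepsilon\,\frac{2B(1+w)+w}{1+w}\le\varepsilon,$$
using (A2) and (A3). Finally, $p_{y^*}=\frac14+(\frac34-B)u$, so
$$|\dot p_{y^*}|\le\varepsilon Bu+\frac{15}{16}\cdot\frac{\varepsilon w}{(1+w)^2}\le\varepsilon\left(\tfrac34-B\right)u+\frac{15\varepsilon}{64}\le\varepsilon p_{y^*}.\qquad∎$$

The weights (2) depend only on score differences. A change in $[0,2]^d$ thus acts like one in $[-1,1]^d$, and YOUNG is also $\varepsilon$-DP for counts under the scaling of Section 2.2.

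## 5. Theoretical Comparison

Throughout this section, $L=\log(1/\beta)\ge3$ and $\varepsilon^*=\varepsilon^*(x,\beta)$.

### 5.1 Budget of Young vs Lower Bound

**Corollary 5.1 (optimal budget).** If an $\varepsilon$-DP mechanism with $\varepsilon\le1$ has success probability at least $1-\beta$ on $x$, then $\varepsilon\ge(1-5/L)\varepsilon^*$. YOUNG has such a success probability whenever $\varepsilon\ge(1+C'/\sqrt L)\varepsilon^*$, for an absolute constant $C'$.

*Proof.* Write $N=N(x,g)$. In the first claim the odds are at least $1/(2\beta)$. Theorem 2.3 gives, for every $g$,
$$\varepsilon g/2\ge\log N+L-\log(8e^2)\ge(1-5/L)(\log N+L).$$
For the second claim, by Theorem 3.5 it suffices that, for every $g$,
$$\varepsilon g/2\ge\log N+L+\log6+C\big(1+\sqrt{\log N}\big).$$
Now use $\sqrt{\log N}\le(\log N+L)/(2\sqrt L)$. ∎

### 5.2 Budget of Canonical vs Lower Bound

CANONICAL with parameter $\gamma\in[0,1]$ assigns the loss $(1-\gamma)b_1-\gamma a_1$ to each $y\ne y^*$, and the loss $(1-2\gamma)x_{[k]}$ to $y^*$. It reports the maximizer of $X_y-\frac\varepsilon2\mathrm{loss}(y)$. The noise terms $X_y$ are i.i.d. with a distribution function $F$ for which $\log(1-F)$ is $1$-Lipschitz.

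The default is $\gamma=\frac12$ with Gumbel noise. Then $\Pr[y]/\Pr[y^*]=e^{-\varepsilon\,\mathrm{gap}(y)/4}$.

**Theorem 5.2 (at most a factor 2).** On every $x$, default CANONICAL fails with probability at most $\beta$ if $\varepsilon\ge2(1+\frac{\log L}L)\varepsilon^*$.

*Proof.* Let $\eta=(\log L)/L$. By the definition of $\varepsilon^*$, the $n$-th subset in Lemma 2.1(3) has $e^{-\varepsilon^*\mathrm{gap}(y)/2}\le\beta/(n+1)$. The failure probability is thus at most
$$\sum_{n\ge1}\Big(\frac\beta{n+1}\Big)^{1+\eta}\le\frac{\beta^{1+\eta}}\eta=\frac\beta{\log L}\le\beta.\qquad∎$$

**Theorem 5.3 (the factor 2 is attained).** Fix $\beta$ and $\varepsilon_0>0$, and let $k\to\infty$. There are vectors $x\in\mathbb R^{2k}$ with $\varepsilon^*=\varepsilon_0$ on which CANONICAL needs $\varepsilon\ge(2-o(1))\varepsilon_0$ even to succeed with probability $\frac12$. This holds for all $\gamma$ and $F$, including choices tuned to $x$.

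*Proof.* Take $k-1$ scores equal to $h$, one equal to $0$, and $k$ equal to $-g_0$, where
$$g_0=\frac2{\varepsilon_0}\log\frac{k+1}\beta,\qquad h+g_0=\frac2{\varepsilon_0}\log\frac{\binom{2k}k}\beta .$$
The only gaps are $g_0$ and $h+g_0$, with $N=k+1$ and $N=\binom{2k}k$. Hence $\varepsilon^*=\varepsilon_0$.

The loss of $y^*$ is $0$. If $m$ other subsets have loss at most $\ell\ge0$, the Lipschitz condition bounds the success probability by
$$\Pr\Big[X_0+\tfrac{\varepsilon\ell}2\ge\max_{1\le i\le m}X_i\Big]\le e^{\varepsilon\ell/2}\Pr\Big[X_0\ge\max_{1\le i\le m}X_i\Big]=\frac{e^{\varepsilon\ell/2}}{m+1}.$$

If $\gamma\le\frac12$, the $k$ subsets that replace only the item with score $0$ have loss at most $g_0/2$. Success probability $\frac12$ then requires $\varepsilon g_0/4\ge\log\frac{k+1}2$.

If $\gamma\ge\frac12$, all subsets have loss at most $h/2+g_0$. It then requires $\varepsilon(h/4+g_0/2)\ge\log\big(\frac12\binom{2k}k\big)$.

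Since $g_0=o(h)$, both cases give the claim. ∎

**Example 5.4 (no improvement is possible).** Fix $\Delta>0$, and let the $2k$ scores be $\pm\Delta(i+\sqrt k)$ for $i=1,\dots,k$. At most $2^{s-2}$ subsets have gap $\Delta(s+2\sqrt k)$, because $\sum_{i+j=s}\binom{s-2}{i-1}\le2^{s-2}$. At $\varepsilon=4\log 2/\Delta$, default CANONICAL therefore fails with probability at most $k4^{-\sqrt k}\to0$.

At $g=\Delta(k+1+2\sqrt k)$, the gap diagram is a staircase, and $N(x,g)$ is a Catalan number of size $4^{k-o(k)}$. By Theorem 2.3, every mechanism with a smaller fixed budget has success probability tending to $0$. Counting only rectangles, which have $\binom{i+j}i\le2^{i+j}$ subdiagrams, would give half this threshold.

### 5.3 Tuned vs Untuned Mechanisms

The term $\sqrt{\log N}$ in the penalty of YOUNG is the cost of serving all score vectors at once. A tuned mechanism avoids it, and no single mechanism can.

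**Theorem 5.5 (tuned mechanisms).** Let $\psi(N)=10N\log^2N$. For every $z$, some $\varepsilon$-DP mechanism has odds at least $W_\psi(z)/6$ on $z$.

*Proof.* Let $r_y(x)$ be the distance from $x$ to the nearest relabeling of $z$ with top-$k$ set $y$. Put
$$w_y(x)=\min\{w_y^\psi(x),\ W_\psi(z)e^{-\varepsilon r_y(x)}\}.$$
Since $\sum_{n\ge2}1/\psi(n)\le\frac14$, Lemma 3.3 gives (A1) and (A3).

Lemma 2.1(1) and (2) give $\lambda(y)\subseteq D_{\mathrm{OPT}(z)}(z,2r_y(x))$. List the subsets $y\ne y^*$ by nondecreasing $r_y(x)$. The $n$-th one has $N(z,2r_y(x))\ge n+1$, and hence $w_y(x)\le1/\psi(n+1)$. This gives (A2).

On every relabeling of $z$, the top-$k$ set has weight $W_\psi(z)$. Apply Theorems 3.5 and 4.1. ∎

**Theorem 5.6 (cost of not tuning).** For every $k$ there is a $d$ with $\log\binom dk\le4k^2$ such that the following holds. For every $\varepsilon$-DP mechanism, some $z\in\mathbb R^d$ has $W(z)\ge2^{k/2}$ and success probability at most $e^\varepsilon(2k+1)2^{-k/2}$.

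*Proof.* Let $\Delta=2k\log2/\varepsilon$. Form $x$ from clusters $c=1,\dots,2k$, where cluster $c$ has $n_c=2^{2k+c}$ items with score $-c\Delta$. Then $d<2^{4k+1}$, which gives the bound on $\binom dk$.

For a set $P$ of $k$ clusters, there are $n_P=\prod_{c\in P}n_c$ subsets $y$ that take one item from each cluster in $P$. Define $r_P$ by $e^{\varepsilon r_P}=2^{3k/2}n_P$. For each such $y$, obtain $z^y$ from $x$ by raising the scores in $y$ by $r_P$ and lowering the others by $r_P$.

Each gap $a_i-b_j$ of $y$ in $z^y$ has the form $g=2r_P+m\Delta$ with an integer $|m|<2k$. In $D_y(z^y,g)$, the row of the member from cluster $c$ involves only clusters up to $c+m$. Its length is thus at most $2^{m+1}n_c-1$. Counting the possible row lengths separately gives
$$N(D_y(z^y,g))\le2^{k(m+1)}n_P=2^{-k/2}e^{\varepsilon g/2}.$$
In particular, all gaps are positive. Hence $\mathrm{OPT}(z^y)=y$ and $W(z^y)\ge2^{k/2}$.

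Let $p$ be the smallest success probability among the $z^y$. Privacy gives
$$1\ge\sum_y\Pr[M(x)=y]\ge p\sum_Pn_Pe^{-\varepsilon(r_P+1)}=pe^{-\varepsilon}\binom{2k}k2^{-3k/2}\ge\frac{pe^{-\varepsilon}2^{k/2}}{2k+1}.\qquad∎$$

On these inputs $\sqrt{\log N}\le2k$. For fixed $\varepsilon$ and $k\to\infty$, the tuned mechanism therefore succeeds with probability tending to $1$, while the given one succeeds with probability tending to $0$. The penalty $Ne^{\frac13\sqrt{\log N}}$ would promise odds $\Omega(2^{k/2}e^{-2k/3})$, which is impossible because $\frac23<\log2$.

## 6. Related Work

Shekelyan & Loukides (2022) introduced CANONICAL and compared its guarantees with those of peeling, without a lower bound for general mechanisms. Gillenwater et al. (2022) and Wu & Zhang (2024) sample joint exponential mechanisms for ordered top-$k$. The lower bounds of Bafna & Ullman (2017) and Steinke & Ullman (2017) concern worst-case rates. Recent results on exact recovery in voting (Hillebrand et al., 2026) and sparse regression (Gu & Cai, 2026) are tight up to constant or logarithmic factors.

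The closest per-instance result is that of Asi & Duchi (2020, Corollary 3.1). With budget $4\varepsilon$, the inverse sensitivity mechanism is correct at least as often as any $\varepsilon$-DP mechanism whose most likely output is always correct. Default CANONICAL is a real-valued version of that mechanism. Their statement is non-asymptotic and covers all discrete functions. For top-$k$ and small $\beta$, we obtain the sharp factor $2$ for CANONICAL and the factor $1$ for YOUNG, against competitors that need only work on relabelings of one input. This type of benchmark follows Valiant & Valiant (2016). For $k=1$, McKenna & Sheldon (2020) prove Pareto and average-case optimality of permute-and-flip for expected error on a lattice of scores.

Several ingredients are borrowed. Theorem 2.3 applies the packing method (Hardt & Talwar, 2010) to the packing of Lemma 2.2. Letting suboptimal outputs decay at the full rate allowed by privacy is the design principle of permute-and-flip. The output $\bot$ is familiar from propose-test-release (Dwork & Lei, 2009). Corwin & Parekh (2019) relate the exponential growth of $N(\lambda)$ to a convex envelope of $\lambda$. Appendix A.2 combines that viewpoint with the classical cycle lemma (Spitzer, 1956) to get a bound that is uniform over all shapes.

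## 7. Discussion

We asked how much budget exact top-$k$ recovery requires on a given input, whether one mechanism can attain it everywhere, and how far CANONICAL is from it. For small $\beta$, the budget is $\varepsilon^*$, YOUNG attains it, and CANONICAL can be improved by a factor of $2$ and no more.

Theorems 2.3 and 5.2 have small explicit constants and can be evaluated on real data. The constant $C$ in YOUNG is large and has not been optimized. We ran no experiments and claim no gain for YOUNG at moderate $\beta$. It remains open to match the $\tilde O(dk)$ running time of CANONICAL, and to find the exact budget for approximately correct subsets or for approximate DP.

## A. Appendix

Both the sampler and Theorem 3.2 follow from one statement, which is proved in Section A.2. Running times count real arithmetic operations, including $\exp$, $\log$ and uniform sampling.

**Theorem A.1 (random diagrams).** For a suitable absolute constant $C$ and every $d$, there is a randomized procedure that either aborts or outputs a diagram in the $d\times d$ box. It outputs each nonempty $\lambda$ in this box with probability $Q(\lambda)\ge4/\Phi(N(\lambda))$. Running it and evaluating $Q(\lambda)$ take time polynomial in $d$.

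Theorem 3.2 follows from $\sum_\lambda Q(\lambda)\le1$ by letting $d\to\infty$.

### A.1 Implementation

**Theorem A.2.** YOUNG can be sampled exactly in time polynomial in $d$.

*Proof.* The number $N(\lambda)$ counts lattice paths and is computed by dynamic programming in $O(dk)$ operations. One weight (2) thus costs $O(d^2k^2)$. The following procedure evaluates at most two weights.

1. With probability $\frac14$, stop at this step: report $y^*$ with probability $\min\{4w,1\}$, and $\bot$ otherwise.
2. Run the procedure of Theorem A.1. If it returns $\lambda(y)$ for some $y\ne y^*$, report $y$ with probability $4w_y/(3Q(\lambda(y)))$.
3. If nothing has been reported, report $y^*$ with probability $u$, and $\bot$ otherwise.

The probability in step 2 is at most $1$, because $w_y\le1/\Phi(N(\lambda(y)))$. Each $y\ne y^*$ is reported with overall probability $w_y$. Step 3 is therefore reached with probability $\frac34-B$, as Definition 3.4 requires. ∎

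### A.2 Additional Theorems and Proofs

**Lemma A.3 (nearly straight barriers).** Let $n,q\ge1$ and $1\le\alpha<\alpha'\le(1+1/q)\alpha$. Suppose that $m_1,\dots,m_n\in[\alpha,\alpha']$ have an integer sum $\sigma$. Then the number of integer sequences $0\le t_1\le\dots\le t_n$ with $t_i\le m_1+\dots+m_i$ for all $i$ is at least
$$\binom{\sigma+n}n\frac{e^{-n/q^2}}{100n^4}.$$

*Proof.* Let $H(m)=(1+m)\log(1+m)-m\log m$. For integers $\tau\ge1$, the standard entropy bounds (MacWilliams & Sloane, 1977, Ch. 10, Lemma 7) give
$$e^{nH(\tau/n)}/\sqrt{8n}\le\binom{\tau+n}n\le e^{nH(\tau/n)}.$$
For $m\ge1$ we have $0<H'(m)\le\min\{\log2,1/m\}$ and $|H''(m)|\le1/m^2$.

First consider the barrier $t_i\le mi$ for a real $m\ge1$, and put $\tau=\lfloor mn\rfloor\ge n$. There are $\binom{\tau+n}n$ vectors of $n$ nonnegative integer increments with total at most $\tau$. Rotate such a vector cyclically so that it starts just after a maximizer of $t_i-it_n/n$. The rotated vector respects the barrier, and each result arises from at most $n$ vectors. Since $nH(\tau/n)\ge nH(m)-\log2$, at least $e^{nH(m)}/(6n^2)$ sequences respect this barrier.

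In general, let $n_2=\lfloor(\sigma-\alpha n)/(\alpha'-\alpha)\rfloor$ and $n_1=n-n_2$. Consider the barrier with $n_1$ slopes $\alpha$ followed by $n_2$ slopes $\alpha'$. It lies below the given barrier: its height is $\alpha i$ for $i\le n_1$, and at most $\sigma-(n-i)\alpha'$ afterwards. Concatenating increments for its two straight parts gives at least $e^{n_1H(\alpha)+n_2H(\alpha')}/(36n^4)$ sequences.

Rounding $n_2$ costs at most $H(\alpha')-H(\alpha)\le1$ in the exponent. Linear interpolation of $H$ on $[\alpha,\alpha']$ has error at most $1/q^2$. Hence
$$n_1H(\alpha)+n_2H(\alpha')\ge nH(\sigma/n)-n/q^2-1 .$$
The claim follows from $36e<100$. ∎

Call an integer sequence $0=s_0\le s_1\le\dots\le s_r\le d$ *wide* if $s_i\ge i$ for all $i$. We allow $r=0$. Let $N(s)$ count the integer sequences $0\le t_1\le\dots\le t_r$ with $t_i\le s_i$.

**Lemma A.4 (random wide sequences).** There is an absolute constant $C_2$ with the following property. For every $\eta>0$, a procedure that may abort outputs each wide sequence $s$ with probability
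$$P_\eta(s)\ge e^{-C_2/\eta}N(s)^{-1-\eta}.$$
Running it and evaluating $P_\eta(s)$ take time polynomial in $d$.

*Proof.* **Blocks.** Let $f$ be the greatest convex minorant of the points $(i,s_i)$. Its slopes $m_i=f(i)-f(i-1)$ satisfy $1\le m_1\le\dots\le m_r\le d$.

For $1\le j\le\lfloor\log_2d\rfloor+1$, let $\rho_j$ count the slopes in $[2^{j-1},2^j)$, and put $q_j=\lceil\rho_j^{1/3}\rceil$. If $\rho_j>0$, cut this interval into $q_j$ equal half-open *cells*. The indices whose slopes lie in one cell $[\alpha,\alpha')$ are consecutive. If there are any, call them a *block*.

At both ends of a block, $f$ has a vertex or an endpoint and so agrees with $s$. A block of length $n$ thus has an integer rise $\sigma\in[\alpha n,2\alpha n)$, which is the same for $f$ and $s$.

Choosing each increment of $t$ freely in $\{0,\dots,\lfloor m_i\rfloor\}$ shows that
$$\log N(s)\ge\sum_j\rho_j\log(2^{j-1}+1)\ge\frac12\sum_jj\rho_j. \tag{3}$$
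Next, apply Lemma A.3 in each block and shift the resulting sequences by the value of $f$ at the start of the block. Their concatenations are nondecreasing and lie below $f$. Since $\rho_j/q_j^2\le\rho_j^{1/3}$ for $\rho_j>0$,
$$N(s)\ge\prod_je^{-\rho_j^{1/3}}\prod_{\text{blocks}}\frac1{100n^4}\binom{\sigma+n}n. \tag{4}$$

**Procedure.** Choose an absolute constant $C_1$ such that, for all integers $\rho\ge1$,
$$\rho^{1/3}+\lceil\rho^{1/3}\rceil\log\big(100\rho^5(\rho+1)\big)\le C_1\rho^{2/5}. \tag{5}$$

1. For each $j$, draw $\rho_j\in\{0,\dots,d\}$ with probability $\exp(C_1\rho_j^{2/5}-\eta j\rho_j/2)/Z_j$, where $Z_j$ normalizes.
2. For each of its $q_j$ cells, draw a length $n$ uniformly from $\{0,\dots,\rho_j\}$.
3. For each cell $[\alpha,\alpha')$ with $n\ge1$, draw each integer $\sigma\in[\alpha n,2\alpha n)$ with probability $1/(\sigma+n)$, and abort with the remaining probability. These probabilities sum to at most $(\alpha n+1)/(\alpha n+n)\le1$.
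4. For each such cell, draw uniformly one of the $\binom{\sigma+n-1}{n-1}$ vectors of $n$ nonnegative integer increments with sum $\sigma$.

Concatenate the increments in increasing order of the cells. Abort unless the result is a wide sequence whose values $\rho_j$, cell lengths and rises are exactly those drawn.

**Probability.** Every wide $s$ arises in exactly one way. Using $(\sigma+n)\binom{\sigma+n-1}{n-1}=n\binom{\sigma+n}n$, we get
$$P_\eta(s)=\prod_j\frac{\exp(C_1\rho_j^{2/5}-\eta j\rho_j/2)}{Z_j(\rho_j+1)^{q_j}}\prod_{\text{blocks}}\frac1{n\binom{\sigma+n}n}.$$
For each $j$ there are at most $q_j$ blocks, each of length at most $\rho_j$. Applying (4), (5) and then (3) gives
$$P_\eta(s)\ge\frac{\exp(-\frac\eta2\sum_jj\rho_j)}{N(s)\prod_jZ_j}\ge\frac{N(s)^{-1-\eta}}{\prod_jZ_j}.$$

It remains to bound the normalizers. The function
$$\Lambda(\theta)=\log\sum_{\rho\ge0}\exp(C_1\rho^{2/5}-\theta\rho)$$
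is positive and decreasing on $(0,\infty)$. As $\theta\to0$ it is $O(\theta^{-2/3})$, because $\max_\rho(C_1\rho^{2/5}-\theta\rho/2)=O(\theta^{-2/3})$ and $\sum_\rho e^{-\theta\rho/2}=O(1/\theta)$. As $\theta\to\infty$ it is $O(e^{-\theta})$. It is therefore integrable, and
$$\sum_j\log Z_j\le\sum_{j\ge1}\Lambda(\eta j/2)\le\frac2\eta\int_0^\infty\Lambda(\theta)\,d\theta=:\frac{C_2}\eta.\qquad∎$$

*Proof of Theorem A.1.* Given $\lambda$ in the $d\times d$ box, let $r\ge0$ be the smallest minimizer of $r+\lambda_{r+1}$, and put $c=\lambda_{r+1}$. Then $\lambda$ consists of an $r\times c$ rectangle, a part to its right, and a part below it.

Minimality gives $\lambda_{r+1-i}-c\ge i$ for $1\le i\le r$. The rows of the right part, read upward, thus form a wide sequence $s$ with $r$ terms. Minimality also gives $\lambda_{r+1+i}\ge c-i$ for $i\ge0$. The columns of the lower part, read from the right, thus form a wide sequence $s'$ with $c$ terms.

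The pair $(s,s')$ determines $\lambda$. Counting the subdiagrams that contain the rectangle gives $N(\lambda)\ge N(s)N(s')$.

The procedure draws $t\in\{1,\dots,2d\}$ with probability $2^{-t}$ and aborts with the remaining probability. It then runs Lemma A.4 twice independently with $\eta=1/t$. If the resulting pair belongs to a diagram in the box, it outputs that diagram, and otherwise it aborts. Thus
$$Q(\lambda)=\sum_{t=1}^{2d}2^{-t}P_{1/t}(s)P_{1/t}(s'),$$
which can be evaluated in polynomial time.

For nonempty $\lambda$, keep only the term $t=\lceil\sqrt{\log N(\lambda)}\rceil$. It lies in the range because $2\le N(\lambda)\le4^d$. Since $N(\lambda)^{1/t}\le e^t$,
$$Q(\lambda)\ge2^{-t}e^{-2C_2t}N(\lambda)^{-1-1/t}\ge\frac{e^{-(2C_2+2)t}}{N(\lambda)}\ge\frac4{\Phi(N(\lambda))}$$
for $C=2C_2+4$. ∎
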